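# Nearly Quadratic Lower Bounds for Submodular Flow with Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Iwata showed that a feasible submodular flow, and optimal node prices, can be computed at the cost of one run of a combinatorial algorithm for submodular function minimization (SFM). Much less is known about how many function evaluations are necessary. For linear programs over a submodular polyhedron on $n$ elements, the published lower bounds known to us are nearly linear in $n$.

We prove nearly quadratic lower bounds for three such problems, valid for randomized algorithms with unlimited computation time. First, deciding whether a submodular polyhedron meets a given affine subspace requires $\Omega(n^2/\log^2 n)$ evaluations. Second, deciding whether three base polyhedra have a common point requires $\Omega(n^2/\log^3 n)$ evaluations. Third, minimum cost submodular flow on a network whose arcs lose flow requires $\Omega(n^2/\log^2 n)$ evaluations, even if the network is a matching. The hard instances use exponentially large integers, of $O(n)$ bits. The bounds do not apply to SFM or to submodular flow without gains.

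## 1. Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$
The function is given by an evaluation oracle. *Submodular function minimization* (SFM) asks for a set of smallest value. The *submodular flow* problem of Edmonds and Giles [3] asks for a cheapest flow whose net outflow from every vertex set $X$ is at most $f(X)$.

Fleischer and Iwata [5] extended the combinatorial SFM algorithms of Schrijver [15] and of Iwata, Fleischer and Fujishige [10] to submodular flows. They found a feasible flow, and optimal node prices, within the time bounds of the underlying minimization algorithms. The two problems have stayed close since then. Lee, Sidford and Wong [13] solve both with $n^2$ evaluations, up to factors logarithmic in $n$ and in the data. For SFM with arbitrary values, $O(n^2\log n)$ evaluations suffice. Jiang [11] proved this with exponential running time, and Ene and Nguyen [4] with strongly polynomial running time.

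The lower bounds are far smaller. For SFM, Harvey [8] proved that $n$ evaluations are needed, and Graur, Pollner, Ramaswamy and Weinberg [6] proved $2n$. Chakrabarty, Graur, Jiang and Sidford [1] proved $\Omega(n\log n)$ for deterministic algorithms. They asked for a bound of the form $n^{1+c}$, and for a superlinear bound against randomized algorithms. Exponential bounds are known under discrete constraints such as a prescribed cardinality [16]. Linear constraints on the submodular polyhedron, in contrast, give problems that are solvable in polynomial time [7]. We know of no earlier bound $n^{1+c}$ for a linear program over the polyhedron of one fully submodular function.

### Our Contributions

We prove such bounds for close relatives of submodular flow. All of them hold for randomized algorithms, and everything in the input except one submodular function is fixed in advance.

We begin with feasibility. Deciding whether a submodular polyhedron meets an affine subspace requires $\Omega(n^2/\log^2n)$ evaluations, even if each defining equation has at most two variables (Theorem 4.1). The same bound follows for minimizing the Lovász extension over an explicit polytope (Corollary 4.2).

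We then consider intersections. Whether two base polyhedra intersect is decided by a single SFM [2]. Deciding whether three intersect requires $\Omega(n^2/\log^3n)$ evaluations, even if two of them are explicit (Theorem 4.3).

Our main result concerns networks with gains, in which an arc delivers a fixed fraction of the flow that enters it. Minimum cost submodular flow then requires $\Omega(n^2/\log^2n)$ evaluations, whether one asks for the optimal value, an optimal flow or optimal node prices (Theorem 5.2). Small losses already have an effect. If every arc has gain $\theta$, where $1/2\le\theta\le1-(\log^3n)/n$, then the optimal value requires $\Omega((1-\theta)n^2/\log^3n)$ evaluations (Theorem 5.3).

These results have three limitations. The hard functions, and the costs in Section 5, take exponentially large values. We do not know whether the bounds are tight. We also do not settle the questions of [1] for SFM itself, or their analogues for submodular flow without gains.

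The closest earlier work is [1]. From it we take the idea of a layered function whose next layer is visible only on one special set, together with modular corrections that preserve submodularity. Harvey [8] used communication complexity for oracle lower bounds. The new ingredient here is amplification. Each layer hides one element, which costs almost $n$ evaluations to find. That element forces a small change in the solution, and the gains magnify the change until it opens the next layer. A layer uses only $O(\log n)$ new elements, so nearly the same ground set must be searched again in every layer.

## 2. Preliminaries

For $x\in\mathbf R^V$ we write $x(X)=\sum_{v\in X}x(v)$. We write $X+v$ for $X\cup\{v\}$. For $v\notin X$, the quantity $f(v\mid X)=f(X+v)-f(X)$ is a *marginal* of $f$. A function is submodular if and only if
$$f(v\mid X)\ge f(v\mid X+v')\qquad\text{for all distinct }v,v'\notin X.\tag{2.1}$$
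We assume $f(\emptyset)=0$. The *submodular polyhedron* and the *base polyhedron* are
$$\mathrm P(f)=\{x\mid x(X)\le f(X)\ \ \forall X\subseteq V\},\qquad \mathrm B(f)=\{x\in \mathrm P(f)\mid x(V)=f(V)\}.$$
For $p\ge0$, the *Lovász extension* is $\hat f(p)=\max\{p^{\mathrm T}x\mid x\in \mathrm P(f)\}$. The greedy algorithm computes it with $n$ evaluations [2].

An algorithm may use randomness and unlimited computation. It must answer correctly with probability at least $2/3$ on every instance. We count its evaluations in the worst case. All lower bounds are for sufficiently large $n$.

We use one result from communication complexity. Alice holds $Y$ and Bob holds $Y'$, both subsets of an $N$-element set.

**Theorem 2.1 (Kalyanasundaram and Schnitger [12], Razborov [14]):** *There is a constant $\alpha>0$ such that the following holds for large $N$. Under the promise $|Y\cap Y'|\le1$, every public-coin protocol that decides whether $Y\cap Y'=\emptyset$ with error at most $1/3$ exchanges at least $\alpha N$ bits on some input.* ■

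We need its standard search version. The output of a protocol is a function of its transcript.

**Lemma 2.2:** *There is a constant $\delta>0$ such that, for large $N$, some distribution $\mu_N$ on pairs with $|Y\cap Y'|=1$ has the following properties. The common element is uniformly distributed, and every deterministic protocol with at most $\delta N$ bits outputs it with probability at most $1/100$.*

*Proof.* Put $\delta=\alpha/400$, and suppose that no distribution has the second property. By the minimax theorem [17], some public-coin protocol with at most $\delta N$ bits then finds the common element with probability at least $1/100$ on every pair with $|Y\cap Y'|=1$. Run it $200$ times and check each output with two more bits. This decides disjointness with error at most $0.99^{200}<1/3$, using $200(\delta N+2)<\alpha N$ bits, contrary to Theorem 2.1.

Thus some distribution has the second property. Averaging it over all permutations of the $N$ elements preserves that property and gives the first. ■

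## 3. A Family of Submodular Functions

Fix an integer $g\ge2$ and put $h=2^g$. Choose an integer $L$ and a real number $\gamma$ with
$$2\le L\le \frac{h}{4g},\qquad \gamma\ge16g(g+3)h.\tag{3.1}$$
For each *level* $j=1,\dots,L$, put
$$\sigma_j=(2\gamma)^{L-j},\qquad D_j=\gamma\sigma_j,\qquad \tau_j=2(g+3)h\sigma_j.$$
Then $D_j\ge8g\tau_j$, and $\sigma_j=2D_{j+1}$ for $j<L$.

The ground set contains $A=\{0,\dots,h-1\}$. For $0\le i<g$, let $\mathrm{bit}_i(a)$ be the coefficient of $2^i$ in the binary expansion of $a$. Level $j$ contributes a set $M_j$ of *meters* $m(j,i,\beta)$ and a set $K_j$ of *keys* $k(j,i,\beta)$, where $0\le i<g$ and $\beta\in\{0,1\}$. Each $a\in A$ is encoded by the $g$-element sets
$$M_j[a]=\{m(j,i,\mathrm{bit}_i(a))\mid 0\le i<g\},\qquad K_j[a]=\{k(j,i,\mathrm{bit}_i(a))\mid 0\le i<g\}.$$
Put $U_j=A\cup\bigcup_{l\ge j}(M_l\cup K_l)$, so that $U_{L+1}=A$. The ground set is $V=U_1$, and $|V|=h+4gL\le2h$.

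The hidden data are weight functions $w_1,\dots,w_L$. Starting from $A_1=A$, the function $w_j:A_j\to\{0,1,2\}$ has exactly one zero $a_j$, and $A_{j+1}=A_j\setminus\{a_j\}$.

For $X\subseteq U_j$ and $0\le t\le 2g$, define
$$G_j(X)=\sigma_j\sum_{a\in X\cap A_j}\Big((g+1)w_j(a)-|X\cap M_j[a]|\Big),\qquad \Phi_j(t)=D_jt+2\tau_jt(g-t).$$
Define the vector $r_j$ by $r_j(a)=\sigma_j((g+1)w_j(a)-g)$ for $a\in A_{j+1}$, and by zero elsewhere. On $A_{j+1}$ we have
$$\sigma_j\le r_j(a)\le(g+2)\sigma_j.\tag{3.2}$$

A set $X$ is *short* at level $j$ if $|X\cap K_j|<g$. It is *open* if $X\cap K_j=K_j[a_j]$, and *jammed* otherwise. Let $F_{L+1}=0$. For $j=L,\dots,1$ and $X\subseteq U_j$, put
$$F_j(X)=G_j(X)+\Phi_j(|X\cap K_j|)+T_j(X),$$
where
$$T_j(X)=\begin{cases}\sigma_j\,|X\cap(U_{j+1}\setminus A)|&\text{if $X$ is short,}\\ F_{j+1}(X\cap U_{j+1})-r_j(X)&\text{if $X$ is open,}\\ -(g+3)\sigma_j\,|X\cap U_{j+1}|&\text{if $X$ is jammed.}\end{cases}$$
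Our function is $f=F_1$. It satisfies $f(\emptyset)=0$, and it is integer-valued when $\gamma$ is an integer.

Informally, $G_j$ makes $a_j$ the only element of $A$ that pushes meters down, each by $\sigma_j$. The side constraints of Sections 4 and 5 will raise the corresponding keys by $D_j=\gamma\sigma_j$, which makes the constraints on open sets tight. On open sets, $r_j$ cancels the positive weights of level $j$ and exposes the much smaller weights of level $j+1$. Short and jammed sets reveal nothing about later levels.

**Lemma 3.1:** *For each level $j$:*

*(i) $F_j$ is submodular.*

*(ii) Every marginal of $F_j$ has absolute value at most $2D_j$.*

*(iii) Every marginal of an element of $A\setminus A_j$ is at most zero.*

*Moreover, $|T_j(X)|\le\tau_j$ for all $X\subseteq U_j$.*

*Proof.* We use downward induction on $j$. We may assume that $F_{j+1}$ is submodular, that its marginals have absolute value at most $\sigma_j$, and that its marginals on $A\setminus A_{j+1}$ are at most zero. For $j=L$ these statements are trivial.

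By (3.2), every marginal of $F_{j+1}-r_j$ is at least $-(g+3)\sigma_j$. It is at most zero on $A$, and at most $\sigma_j$ on $U_{j+1}\setminus A$. Hence, for $v\in U_{j+1}$, the marginal of $v$ in $T_j$ satisfies
$$\text{(its value on a short set)}\ \ge\ \text{(its value on an open set)}\ \ge\ \text{(its value on a jammed set)}.\tag{3.3}$$
All these marginals have absolute value at most $(g+3)\sigma_j$, and those on $A$ are at most zero. The marginals of $T_j$ on $M_j$ are zero. Since $T_j(X)=0$ whenever $X\cap U_{j+1}=\emptyset$, we get $|T_j(X)|\le(g+3)\sigma_j|V|\le\tau_j$. Statement (iii) follows, because $G_j$ does not involve $A\setminus A_j$.

For (i), note that $G_j$ is a modular function minus a nonnegative combination of products of two indicators. It is therefore submodular. We check (2.1) for $\Phi_j+T_j$.

- Suppose $v,v'\notin K_j$. The four sets involved meet $K_j$ in the same set. For a fixed intersection with $K_j$, the function $T_j$ is modular or equals $F_{j+1}-r_j$, so (2.1) holds.
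- Suppose exactly one of the two elements is a key. By the symmetry of (2.1), we may assume it is $v'$. Adding a key can only move a set forward in the order short, open, jammed, and it takes every open set to a jammed set. So (3.3) gives (2.1).
- Suppose $v,v'\in K_j$. We have $2\Phi_j(t+1)-\Phi_j(t)-\Phi_j(t+2)=4\tau_j$, while the four values of $T_j$ contribute at least $-4\tau_j$.

For (ii), the increment $\Phi_j(t+1)-\Phi_j(t)=D_j+2\tau_j(g-2t-1)$ lies between $0$ and $D_j+2g\tau_j$. So a key has marginal at most $D_j+(2g+2)\tau_j\le2D_j$ in absolute value. For a meter in $M_j$ the bound is $h\sigma_j$. For an element of $U_{j+1}$ it is $(2g+2)\sigma_j+(g+3)\sigma_j$. Both are below $2D_j$. ■

Define $x^*\in\mathbf R^V$ by
$$x^*(v)=\begin{cases}-\sigma_j&\text{if }v\in M_j[a_j]\text{ for some }j,\\ D_j&\text{if }v\in K_j[a_j]\text{ for some }j,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.2:** *The vector $x^*$ belongs to $\mathrm P(f)$.*

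*Proof.* We show $F_j(X)\ge x^*(X)$ for $X\subseteq U_j$ by downward induction. This is clear for $j=L+1$.

In $G_j(X)$, the term of $a_j$, if present, equals $x^*(X\cap M_j)$, which is at most zero. The term of any other $a\in X\cap A_j$ is at least $r_j(a)$. Hence
$$G_j(X)\ge x^*(X\cap M_j)+r_j(X).$$
With $t=|X\cap K_j|$, it remains to prove
$$\Phi_j(t)+T_j(X)+r_j(X)\ \ge\ x^*(X\cap K_j)+x^*(X\cap U_{j+1}).\tag{3.4}$$
Recall that $r_j\ge0$, that $x^*=0$ on $A$, and that $x^*\le\sigma_j$ on $U_{j+1}$.

If $X$ is short, then $\Phi_j(t)\ge D_jt\ge x^*(X\cap K_j)$ and $T_j(X)\ge x^*(X\cap U_{j+1})$.

If $X$ is open, then $\Phi_j(g)=gD_j=x^*(X\cap K_j)$, and (3.4) is the induction hypothesis.

Suppose $X$ is jammed. If $t=g$, then $\Phi_j(t)-x^*(X\cap K_j)\ge D_j$. If $t>g$, this difference is at least
$$\Phi_j(t)-gD_j=(t-g)(D_j-2\tau_jt)\ge4g\tau_j.$$
In both cases it is at least $2\tau_j$. Since $T_j(X)\ge-\tau_j$ and $x^*(X\cap U_{j+1})\le2h\sigma_j\le\tau_j$, inequality (3.4) follows. ■

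The next lemma shows how the earlier levels control level $j$. Put
$$C_j=\bigcup_{l<j}\big(\{a_l\}\cup M_l\cup K_l[a_l]\big).$$

**Lemma 3.3:** *If $x\in \mathrm P(f)$ vanishes on $A$, then for every level $j$ and every $m\in M_j$,*
$$x(m)-x^*(m)\le x^*(C_j)-x(C_j).$$

*Proof.* Let $X=C_j+a_j+m$. For each $l<j$, the set $X$ is open at level $l$ and contains $M_l$ and $a_l$. Thus $G_l(X\cap U_l)=-g\sigma_l+r_l(X)$, which gives
$$F_l(X\cap U_l)=g(D_l-\sigma_l)+F_{l+1}(X\cap U_{l+1}).$$
The set $X\cap U_j=\{a_1,\dots,a_j,m\}$ is short at level $j$, and its $F_j$-value is $x^*(m)$. Therefore $f(X)=x^*(C_j)+x^*(m)$. Now apply the inequality $x(X)\le f(X)$. ■

### The Cost of Reaching the Last Level

**Theorem 3.4:** *Let $g$ be large and let (3.1) hold. An algorithm that determines the parity of $a_L$, for every function $f$ of the family, makes $\Omega(Lh/g)$ evaluations of $f$.*

*Proof.* We choose the hidden data at random, one level at a time. Given $w_1,\dots,w_{j-1}$, let $H_j$ consist of the $h/4$ smallest even and the $h/4$ smallest odd members of $A_j$. These exist because $L\le h/4$. Draw a fresh pair $Y_j,Y_j'\subseteq H_j$ from $\mu_{h/2}$, and put
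$$w_j(a)=2-[a\in Y_j]-[a\in Y_j']\qquad(a\in A_j).$$
Then $a_j$ is the common element of $Y_j$ and $Y_j'$. Its parity is uniform, whatever the earlier levels are.

Put $q_0=\lfloor\delta h/(4g+4)\rfloor$. It suffices to show that a deterministic algorithm with at most $(L-1)q_0/2$ queries succeeds with probability less than $2/3$ under this distribution.

Say that a query $X$ *passes level $j$* if it is open at each of the levels $1,\dots,j$. Every query passes level $0$. If $X$ passes level $j-1$, then
$$f(X)=\sum_{l<j}\big(G_l(X\cap U_l)+gD_l-r_l(X)\big)+F_j(X\cap U_j).\tag{3.5}$$
Apply this at the first level where $X$ is not open. It shows that if $X$ does not pass level $j$, then $f(X)$ is determined by $w_1,\dots,w_j$.

Let $t_0=1$. Let $t_j$ be the index of the first query that passes level $j$, with $t_j=\infty$ if there is none. Call level $j$ *fast* if $t_j$ is finite and $t_j<t_{j-1}+q_0$.

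We claim that each level is fast with probability at most $1/100$. Condition on $w_1,\dots,w_{j-1}$. These determine $t_{j-1}$ and all queries up to and including query $t_{j-1}$. If $t_{j-1}=\infty$, there is nothing to prove. Otherwise give $Y_j$ to Alice and $Y_j'$ to Bob. They simulate the $q_0$ queries beginning with query $t_{j-1}$, treating each query $X$ as follows.

1. If $X$ does not pass level $j-1$, both already know $f(X)$.
2. Otherwise, if $X\cap K_j=K_j[a]$ for some $a\in H_j$, they exchange two bits to test whether $a\in Y_j\cap Y_j'$. If so, they output $a$ and stop.
3. If $X$ passes level $j-1$ and they have not stopped, then $X$ is short or jammed at level $j$, and they know which. The only unknown quantities in (3.5) are $|X\cap Y_j|$ and $|X\cap Y_j'|$. They exchange these using $2g$ bits.

The protocol uses at most $(2g+2)q_0\le\delta h/2$ bits, and it finds $a_j$ whenever level $j$ is fast. Lemma 2.2 proves the claim.

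Suppose that $t_{L-1}$ is finite. Each level among $1,\dots,L-1$ that is not fast contributes at least $q_0$ to $t_{L-1}-t_0$. So at least $(L-1)/2$ of these levels are fast. By Markov's inequality, this happens with probability at most $1/50$.

The event $t_{L-1}=\infty$ is determined by $w_1,\dots,w_{L-1}$, and on this event so is the output. The output is then correct with conditional probability at most $1/2$. The total success probability is at most $1/2+1/50<2/3$. ■

In the applications we are given $n$, and we choose $g$ so that $n/4<h\le n/2$. Each instance will have at most $2h$ elements. We pad it to exactly $n$ with elements that affect no function value and occur in no arc or side constraint.

## 4. Feasibility Problems

Throughout this section, $\gamma=2^\ell$ is the least power of two allowed by (3.1). Thus $\ell=O(\log n)$ and $\gamma=O(n\log^2n)$. Consider the system

$$\text{(S)}\qquad\begin{array}{ll}x(a)=0&(a\in A),\\ x(k(j,i,\beta))+\gamma\,x(m(j,i,\beta))=0&(\text{all }j,i,\beta),\\ x(m(j,i,0))+x(m(j,i,1))=-\sigma_j&(\text{all }j,i),\\ x(k(L,0,1))=0.\end{array}$$

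It does not depend on the hidden data.

**Theorem 4.1:** *Deciding whether $\mathrm P(f)$ contains a solution of a given system of linear equations requires $\Omega(n^2/\log^2n)$ evaluations. This holds for a fixed system of $O(n)$ equations with at most two variables each, and for integer data and function values of $O(n)$ bits.*

*Proof.* The vector $x^*$ satisfies the first three lines of (S), and it lies in $\mathrm P(f)$ by Lemma 3.2. We claim that it is the only such vector.

Let $x$ be such a vector, and suppose that it agrees with $x^*$ on all levels before $j$. Lemma 3.3 gives $x(m)\le x^*(m)$ for every $m\in M_j$. The third line of (S) forces equality. The second line then gives equality on $K_j$. This proves the claim.

Hence (S) has a solution in $\mathrm P(f)$ exactly when $x^*(k(L,0,1))=0$, that is, when $a_L$ is even. Apply Theorem 3.4 with $L=\lfloor h/(4g)\rfloor$. By Lemma 3.1(ii), the values of $f$ have $O(L\log\gamma)=O(n)$ bits. ■

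The dual statement concerns the usual convex relaxation of constrained SFM.

**Corollary 4.2:** *Minimizing the Lovász extension of a submodular function exactly over a given polytope in $[0,1]^V$ requires $\Omega(n^2/\log^2n)$ evaluations, for integer function values of $O(n)$ bits.*

*Proof.* The equations (S) alone have an integer solution $b$, obtained from the formula for $x^*$ by replacing every $a_j$ with $0$. Write their solution set as $b+W$, where $W$ is a linear subspace.

Disjoint nonempty polyhedra can be strictly separated. So $\mathrm P(f)$ misses $b+W$ exactly when some $p\ge0$ in $W^\perp$ satisfies $\hat f(p)<b^{\mathrm T}p$. By homogeneity, this says that the Lovász extension of $f-b$ has a negative minimum over $[0,1]^V\cap W^\perp$. ■

We next remove the coefficient $\gamma$ by repeated doubling, a standard device in reductions between linear programs (see [9]).

**Theorem 4.3:** *Deciding whether three base polyhedra on $n$ elements have a common point requires $\Omega(n^2/\log^3n)$ evaluations. This holds when two of the three functions are fixed, and all values are integers of $O(n)$ bits.*

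*Proof.* For each pair $k=k(j,i,\beta)$, $m=m(j,i,\beta)$, add elements $v_t,v_t',v_t''$ for $0\le t<\ell$, and write $v_\ell=k$. Replace the equation linking $k$ and $m$ by the following three classes of equations.

- Class 1: $x(v_t)+x(v_t')=0$ for $0\le t<\ell$.
- Class 2: $x(v_t)+x(v_t'')=0$ for $0\le t<\ell$.
- Class 3: $x(m)+x(v_0)=0$, and $x(v_t')+x(v_t'')+x(v_{t+1})=0$ for $0\le t<\ell$.

These give $x(v_0)=-x(m)$ and $x(v_{t+1})=2x(v_t)$. So they express exactly the equation $x(k)=-\gamma x(m)$.

Put the remaining equations of (S) in class 2. Every equation now has the form $x(Q)=b_Q$. Within one class the sets $Q$ are disjoint, and those of class 1 avoid the original set $V$.

Add one more element $s$, call the enlarged ground set $V'$, and put $R=2D_1$. For $\nu=1,2,3$, let $B_\nu$ consist of the vectors that satisfy the equations of class $\nu$, together with $x(V')=0$ and $|x(v)|\le R$ for $v\ne s$. In $B_1$ we also require the restriction to $V$ to lie in $\mathrm P(f)$.

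The only possible solution of (S) in $\mathrm P(f)$ is $x^*$, and its extension obeys the bounds. So $B_1\cap B_2\cap B_3\ne\emptyset$ exactly when $a_L$ is even.

It remains to see that each $B_\nu$ is a base polyhedron. It is a product of two kinds of factors. The factor on a set $Q$ is the base polyhedron of
$$X\mapsto\min\{R|X|,\ b_Q+R|Q\setminus X|\}.$$
This function is concave in $|X|$, and hence submodular.

The last factor is on the set $Z\ni s$ of elements that occur in no equation of the class. Its total is $b_0=-\sum_Q b_Q$. Define a function $f'$ on the subsets of $Z$ as follows.

- If $s\notin X$ and $\nu\ne1$, then $f'(X)=R|X|$.
- If $s\notin X$ and $\nu=1$, then $f'(X)=f(X\cap V)+R|X\setminus V|$.
- If $s\in X$, then $f'(X)=b_0+R|Z\setminus X|$.

By Lemma 3.1(ii), the marginal of an element $v\ne s$ lies in $[-R,R]$ when $s$ is absent. It equals $-R$ when $s$ is present. Hence $f'$ satisfies (2.1), and $\mathrm B(f')$ is the required factor.

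Only $B_1$ depends on $f$, and one evaluation of its function needs at most one evaluation of $f$. Take $L=\lfloor(h-1)/(g(6\ell+4))\rfloor$, so that $|V'|\le2h$. Theorem 3.4 gives the bound $\Omega(h^2/g^3)$. ■

## 5. Minimum Cost Submodular Flow with Gains

Let $(V,E)$ be a directed graph with capacities $u$, costs $c$ and positive *gains* $\theta(e)$. If $\varphi(e)$ units enter an arc $e$, then $\theta(e)\varphi(e)$ units arrive at its head. The *boundary* of $\varphi$ is
$$\partial\varphi(v)=\sum_{e\text{ leaving }v}\varphi(e)-\sum_{e\text{ entering }v}\theta(e)\varphi(e).$$
The problem is
$$\text{(GSF)}\qquad\min\{c^{\mathrm T}\varphi\mid 0\le\varphi\le u,\ \partial\varphi\in \mathrm P(f)\}.$$
If all gains are $1$ and $f(V)=0$, this is the ordinary submodular flow problem with zero lower capacities. The dual problem is to maximize, over *node prices* $p\ge0$,
$$-\hat f(p)+\sum_{e=(v,w)\in E}u(e)\min\{0,\ c(e)+p(v)-\theta(e)p(w)\}.\tag{5.1}$$

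### 5.1. The Network

For every $j,i,\beta$, join $k(j,i,\beta)$ to $m(j,i,\beta)$ by an arc with
$$\text{gain }1/\gamma,\qquad\text{capacity }D_j,\qquad\text{cost }\Lambda^{L-j}(1+\beta2^i),$$
where $\Lambda=1+4gh\gamma$. The elements of $A$ are isolated. The network is therefore a matching, and it does not depend on the hidden data.

The boundary of every flow satisfies the first two lines of (S). The costs will take over the role of the third line.

Call an arc *true* if $\beta=\mathrm{bit}_i(a_j)$, and *false* otherwise. Let $\varphi^*$ saturate the true arcs and vanish on the false arcs. Then $\partial\varphi^*=x^*$, so $\varphi^*$ is feasible by Lemma 3.2.

### 5.2. The Optimal Flow

**Lemma 5.1:** *The flow $\varphi^*$ is the unique optimal solution, and its cost determines $a_1,\dots,a_L$.*

*Proof.* Let $\varphi$ be feasible, and put $x=\partial\varphi$. Let $d_j\ge0$ be the total unused capacity of the true arcs of level $j$. Let $b_j\ge0$ be the total flow on the false arcs of that level. Then
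$$x^*(C_j)-x(C_j)=\sum_{l<j}\Big(d_l-\frac{d_l}{\gamma}+\frac{b_l}{\gamma}\Big)\le\sum_{l<j}(d_l+b_l).$$
Sum Lemma 3.3 over the $g$ meters of $M_j[a_j]$. The left sides add up to $d_j/\gamma$, so
$$d_j\le g\gamma\sum_{l<j}(d_l+b_l).$$

Put $d=\sum_j\Lambda^{L-j}d_j$ and $b=\sum_j\Lambda^{L-j}b_j$. Summing the geometric series gives
$$d\le\frac{g\gamma}{\Lambda-1}(d+b)=\frac{d+b}{4h}.$$
Thus $d\le b/(2h)$. Every arc of level $j$ has cost between $\Lambda^{L-j}$ and $h\Lambda^{L-j}$. Therefore
$$c^{\mathrm T}\varphi-c^{\mathrm T}\varphi^*\ge b-hd\ge b/2.$$
This is positive unless $b=0$. In that case $d=0$ as well, and $\varphi=\varphi^*$.

The optimal value is
$$c^{\mathrm T}\varphi^*=\gamma\sum_{j=1}^L(2\gamma\Lambda)^{L-j}(g+a_j).$$
Since $0\le a_j<h$ and $2\gamma\Lambda>2h$, different sequences $a_1,\dots,a_L$ give different values. ■

**Theorem 5.2:** *Computing the optimal value of (GSF), an optimal flow, or optimal node prices requires $\Omega(n^2/\log^2n)$ evaluations. This holds on a fixed network that is a matching. All its arcs have the same gain $1/\gamma$, where $\gamma=O(n\log^2n)$ is an integer, and the capacities, costs and function values are integers of $O(n)$ bits.*

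*Proof.* Choose $L$ and $\gamma$ as in Theorem 4.1. The costs have $O(L\log\Lambda)=O(n)$ bits. For the optimal value, the bound follows from Lemma 5.1 and Theorem 3.4.

An optimal flow gives the optimal value without further evaluations. Optimal prices give it through (5.1) with $n$ further evaluations, which is negligible compared with the bound. ■

### 5.3. Small Losses

A large loss on one arc can be replaced by small losses along a path.

**Theorem 5.3:** *Let $1/2\le\theta\le1-(\log^3n)/n$. Computing the optimal value of (GSF) with real data, on networks in which every arc has gain $\theta$, requires $\Omega((1-\theta)n^2/\log^3n)$ evaluations. This holds on a fixed network of vertex-disjoint paths.*

*Proof.* Let $\ell$ be the least integer for which $\gamma=\theta^{-\ell}$ satisfies (3.1). Since $\ln(1/\theta)\ge1-\theta$, we have $\ell=O((\log n)/(1-\theta))$. Put $L=\lfloor h/(2g(\ell+1))\rfloor$. The assumption on $\theta$ ensures $L\ge2$ for large $n$.

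Replace each arc of Section 5.1 by a path of $\ell$ arcs, each with gain $\theta$ and the original capacity. Give the first arc the original cost and the others cost zero. Extend $f$ so that it ignores the new vertices. There are $h+2gL(\ell+1)\le2h$ vertices in all.

Every feasible flow in the old network extends to a feasible flow of the same cost in the new one. Conversely, take a feasible flow in the new network. Each new vertex $v$ has boundary at most $f(\{v\})=0$. So a path delivers at most $1/\gamma$ times the flow on its first arc.

The first-arc values therefore define a flow in the old network, of the same cost, whose boundary is no larger at any old vertex. This flow is feasible, because $\mathrm P(f)$ is closed downward. Hence the two optimal values agree. Lemma 5.1 and Theorem 3.4 give the bound $\Omega(h^2/(g^2\ell))$. ■

In particular, for every fixed $0<\varepsilon<1$, a loss of $n^{-1+\varepsilon}$ per arc forces $\Omega(n^{1+\varepsilon}/\log^3n)$ evaluations.

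### 5.4. The Case Without Gains

Our construction depends on amplification. Cancelling the weights of level $j$ changes $f$ by about $gh\sigma_j$, and the concave term $\Phi_j$ must absorb this change. The hidden element, however, moves a meter by only $\sigma_j$. The gains bridge this gap. We do not know how to bridge it in an ordinary network, and we obtain no new bound for the problems treated in [5].

The restriction to fully submodular functions also matters. If submodularity is required only for crossing pairs, as in [3], then a quadratic bound is elementary. It is the familiar search for a parallel pair in a matroid of rank two.

To see this, let $f(X)=0$ for $|X|\le1$ and $f(X)=n-|X|$ otherwise, and possibly lower the value of one two-element set to $-1$. Both versions are submodular on crossing pairs. The zero flow is feasible exactly when no value was lowered, and detecting this takes $\Omega(n^2)$ evaluations. These functions are not fully submodular, so this argument does not give the theorems above.
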